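\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,tcolorbox}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\C{\mathcal{C}}\def\D{\mathcal{D}}
\def\H{\mathcal{H}}\def\O{\mathcal{O}}\def\Q{\mathcal{Q}}\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}\def\eps{\epsilon}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\FF}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dtv}{\mathsf{d_{TV}}}\newcommand{\Lucky}{\mathsf{Lucky}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\NP}{\mathsf{NP}}\newcommand{\RP}{\mathsf{RP}}
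\newcommand{\PH}{\mathsf{PH}}\newcommand{\MA}{\mathsf{MA}}

\title{Instance-Optimal Learning Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relatively smart learner must match, on each marginal, the best error guarantee that can be certified from unlabeled data. Dughmi and Pour showed that ERM does so with a quadratic blow-up in labels, and that a semi-supervised learner does so with no blow-up. They also showed that polynomially many ERM calls cannot substantially improve on the quadratic. We determine the computational price of saving these labels when the hypothesis class is given by a circuit.

Our main result is that binary classes admit a polynomial-time relatively smart learner with no blow-up in labels if and only if $\PSPACE=\BPP$. The quadratic blow-up, in contrast, is achievable if and only if $\NP=\RP$. For multiclass problems, the equivalence with $\PSPACE=\BPP$ holds even if a blow-up from $m$ to $O(m^{2-\beta})$ labels is allowed. The hardness applies to improper learners that know the marginal and may lose any constant factor in error. An oracle for any level of the polynomial hierarchy does not help unless $\PH=\PSPACE$.

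We prove two further results for binary classes. First, the distribution-fixed sample complexity at accuracy $\eps$ is $\PSPACE$-hard to approximate within a factor $\log^{1-\beta}(1/\eps)$. Unless $\PH=\PSPACE$, it is therefore not characterized up to constants by any parameter which, like the VC dimension, is computable in the polynomial hierarchy. Second, and unconditionally, a substantially subquadratic blow-up requires exponentially many calls to an oracle that minimizes arbitrary objectives over the class.
\end{abstract}

\section{Introduction}
In the PAC model, statistically optimal learning is no harder than optimization. The VC dimension determines the sample complexity of a binary class, and a majority vote of Empirical Risk Minimization (ERM) solutions attains it up to a constant \cite{Han16}. For a class described by a circuit, an $\NP$ oracle thus yields an optimal learner. This optimality is in the worst case over marginals. In the \emph{distribution-fixed} model of Benedek and Itai \cite{BI91} the learner knows the marginal, and it may need far fewer labels than the VC dimension suggests. No supervised learner can match these savings on all marginals at once \cite{DKRZ94,DSS13}.

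Dughmi and Pour \cite{DP26a} proposed an attainable form of instance optimality. A \emph{relatively smart} learner needs to match only those distribution-fixed guarantees that unlabeled data can soundly certify. In a sequel \cite{DP26b}, they show that ERM with $O(m^2)$ labels matches every guarantee certifiable at sample size $m$. They also give a semi-supervised learner that does so with only $m$ labels, by solving an exponentially large minimax problem. Their Question~3 asks whether such savings can be had tractably, and they answer it negatively for learners that access the class through an agnostic ERM oracle.

That answer does not locate the difficulty of the problem. The hard class consists of nearly constant functions and one hidden hypothesis, which a single search for the most balanced member of the class would find. It remains possible that a well-chosen regularizer, a min--max objective, or a Bayesian posterior extracts the full value of unlabeled data.

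\begin{question}
What is the computational complexity of label-efficient relatively smart learning for explicitly given classes? Would $\mathsf{P}=\NP$ make it tractable?
\end{question}

A related question concerns the benchmark itself. Benedek and Itai bound the distribution-fixed sample complexity in terms of covering numbers, with a gap of order $1/\eps$ between the upper and lower bounds.

\begin{question}
Is there an analogue of the VC dimension that determines distribution-fixed sample complexity up to a constant factor?
\end{question}

Finally, many semi-supervised methods minimize training error plus a penalty computed from unlabeled data \cite{BB10}. Such objectives are not ERM queries.

\begin{question}
Can a learner avoid the quadratic blow-up if it may minimize arbitrary objectives over the class?
\end{question}

\subsection{Results and Techniques}
The answer to the first question is polynomial space. The other two have negative answers, the second under a standard complexity assumption.

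\paragraph{Learning with no blow-up is $\PSPACE$-complete.}
We give a polynomial-space relatively smart learner with no blow-up in labels (Theorem~\ref{thm:upper}). Conversely, a polynomial-time learner for binary classes that uses $m+O(m^{1-\beta})$ labels implies $\PSPACE=\BPP$. For multiclass problems, whose labels are strings of polynomial length, $O(m^{2-\beta})$ labels already imply this (Theorem~\ref{thm:main}). If the learner has an oracle $\O$, the conclusion is $\PSPACE\subseteq\MA^{\O}$. Unless $\PH=\PSPACE$, this rules out learners built from ERM, from efficiently computable regularizers, or from min--max problems with boundedly many alternations. Unless the counting hierarchy equals $\PSPACE$, it also rules out learners built from exact Bayesian inference with efficiently computable priors.

Hardness for $\PSPACE$ usually reflects a long interaction, whereas our learner sees one sample and makes one prediction. The interaction is hidden in the least favorable prior. Each of our hypotheses contains many accepted transcripts of an interactive proof, whose verifier coins are used as one-time pads for shares of a secret. If the statement being proved is true, the honest prover gives a prior under which the pads are perfect. If it is false, every accepted transcript contains a nearly predictable coin. The target is fixed before the sample is drawn, so it cannot keep those coins away from the learner.

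\paragraph{Distribution-fixed sample complexity has no simple characterization.}
For binary classes under the uniform marginal, we show that the sample complexity at accuracy $\eps$ is $\PSPACE$-hard to approximate within a factor $\log^{1-\beta}(1/\eps)$ (Theorem~\ref{thm:dimension}). Here $\eps$ is given in binary. The VC dimension of a circuit class is computable at the third level of the polynomial hierarchy \cite{Sch99}. No parameter computable at any level can close the Benedek--Itai gap, unless $\PH=\PSPACE$.

\paragraph{No regularizer avoids the quadratic blow-up.}
We extend the oracle lower bound of \cite{DP26b} from ERM to arbitrary objectives over ensembles of hypotheses (Theorem~\ref{thm:oracle}). The proof is a short symmetry argument. For binary classes and blow-ups between $2m$ and $m^{2-\beta}$, this bound is black-box. We do not know whether learning in that range is $\PSPACE$-hard.

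\subsection{Related Work}
\paragraph{Smart and relatively smart learning.}
Smart learning was introduced by Darnst\"adt and Simon \cite{DS11}, who also took a minimax view of distribution-fixed learning. We use the definitions of \cite{DP26a,DP26b}, their idea of certifying by distribution testing, and their reduction from semi-supervised learning to a finite pool. Similar quadratic gaps occur in testable learning \cite{RV23,GKK23} and in testing against bounded distinguishers \cite{BDF26}.

\paragraph{Hardness of learning.}
Proper learning can be $\NP$-hard \cite{PV88}. Hardness of improper learning has mostly rested on cryptography \cite{KV94}; see \cite{ABX08} for barriers to worst-case assumptions and \cite{Hir22} for progress. Gaps between the sample complexities of efficient and unrestricted learners were shown in \cite{DGR99}, and were based on $\NP$-hardness in \cite{BKST25}. The binary learning problems in these works become easy with an $\NP$ oracle. Computing the optimal \emph{online} mistake bound of a circuit class is $\PSPACE$-complete \cite{Sch00}, but there the alternation is part of the learning protocol.

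\paragraph{Games, proofs, and secret sharing.}
The closest antecedent of our main theorem is the result of Feige and Kilian \cite{FK97} that one-round refereed games capture $\PSPACE$. Solving an exponentially large game in polynomial space, and checking a long interaction at one random round, are familiar from that work and from \cite{KW00}. Our referee is much more restricted, since it can only hand out i.i.d.\ labeled examples, and the gap must survive when the learner receives extra examples. We use the interactive proof for $\PSPACE$ \cite{LFKN92,Sha92,She92} with its round-by-round soundness \cite{CCH19}, Shamir's secret sharing \cite{Sha79}, coset coding \cite{OW84}, and small-bias sets \cite{NN93}.

\section{Preliminaries}
{\bf Notation.} We consider realizable learning of a class $\H\subseteq\Y^\X$ under the 0--1 loss, with $\X$ and $\Y$ finite. The class is \emph{binary} if $\Y=\{0,1\}$. Learners may be randomized and improper. We write $\eps_\A(\D,m)$ for the maximum, over targets $h\in\H$, of the expected error of $\A$ given $m$ examples drawn from $\D$ and labeled by $h$. If $\A$ also receives $u$ unlabeled draws from $\D$, we write $\eps_\A(\D,u,m)$. The optimal distribution-fixed error is $\eps^*(\D,m)=\inf_\A\eps_\A(\D,m)$. It is nonincreasing in $m$. It also lower bounds $\eps_\A(\D,u,m)$, because a learner that knows $\D$ can draw its own unlabeled data. The uniform distribution on a multiset $Z$ is $\D_Z$, and $O_\eta(\cdot)$ hides factors depending on $\eta$.

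\subsection{Relatively Smart Learning}
\begin{definition}[\cite{DP26a,DP26b}]
A function $\C:\X^*\to[0,1]$ is a \emph{sound certifier} for $\A$ if $\EE_{S\sim\Q^m}[\C(S)]\ge\eps_\A(\Q,m)$ for all marginals $\Q$ and all $m$. A rate $\eps(\cdot,\cdot)$ is \emph{certifiable} if every $\D$ has a learner with a sound certifier $\C$ such that $\EE_{S\sim\D^m}[\C(S)]\le\eps(\D,m)$ for all $m$. A learner $\A$ is \emph{relatively $(\alpha,\sigma_u,\sigma_\ell)$-smart} if
\[
\eps_\A\big(\D,\sigma_u(m,\eta),\sigma_\ell(m,\eta)\big)\le\alpha\,\eps(\D,m)+\eta
\]
for all certifiable rates $\eps$, marginals $\D$, integers $m\ge1$, and $\eta\in(0,1)$.
\end{definition}

All our certifiers come from the following lemma, which abstracts an argument of \cite{DP26a}. It is proved in Appendix~\ref{app:certify}.

\begin{lemma}\label{lem:certify}
There is an absolute constant $c_0$ with the following property. Let $|\X|=N\ge2$ and $m\ge c_0\sqrt N\ln N/\xi^2$. Suppose that $\eps_\A(\Q,m)\le\gamma\le 1$ for every $\Q$ with $\dtv(\Q,\D)\le\xi$. Then some certifiable rate has $\eps(\D,m)\le\gamma+1/N$.
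\end{lemma}

\subsection{Circuit Classes and Efficient Learners}
A \emph{circuit class} is given by an integer $N$ and a Boolean circuit that maps a parameter $\theta\in\{0,1\}^d$ and a point $x\in[N]$ to a label $h_\theta(x)$. The class is $\H=\{h_\theta\}$, and it is binary if the circuit has one output bit.

\begin{definition}
An \emph{efficient learner} is a single randomized polynomial-time algorithm that receives a circuit class, an unlabeled sample, a labeled sample, and a test point, and outputs a label. When we call it relatively smart, we require $\sigma_u(m,\eta)$ to be polynomially bounded in $m$ for each fixed $\eta$.
\end{definition}

Our lower bounds for efficient learners use domains of polynomial size. They hold even if the learner is also given the marginal as a table of rational numbers.

\section{Polynomial Space Suffices for Learning with No Blow-Up}
\begin{theorem}\label{thm:upper}
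There is a polynomial-space learner that is relatively $(1,\lceil2(m+1)^2/\eta\rceil,m)$-smart for every circuit class. If $\PSPACE=\BPP$, an efficient learner has the same guarantee.
\end{theorem}

As in \cite[Theorem 4.3]{DP26b}, we pool all the points and run a minimax learner for the uniform distribution on the pool. We approximate that learner by multiplicative weights over parameters \cite{FS99}. There are exponentially many weights but only polynomially many rounds, so each weight can be recomputed whenever it is needed.

\begin{tcolorbox}[colback=white,colframe=black,boxrule=0.8pt]
\textbf{Algorithm 1.} Learner $\A_{\mathsf{MW}}(U,S)(x)$, with $|S|=m$:
\begin{enumerate}[itemsep=0pt]
\item Let $Z$ be the sorted multiset consisting of $U$, the points of $S$, and $x$. Let $M=|Z|$, and let $J$ be the least power of two with $J\ge dM^2$.
\item Define the following implicitly, starting from $w_1(\theta)=1$, for $t=1,\dots,J$.
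\begin{enumerate}[itemsep=0pt]
\item $f_t(S',x')$ is the first label $y$ that maximizes the total $w_t$-weight of parameters $\theta$ consistent with $S'$ and satisfying $h_\theta(x')=y$.
\item $e_t(\theta)$ is the expected error of $f_t$ with $m$ samples, marginal $\D_Z$, and target $h_\theta$.
\item $w_{t+1}(\theta)=w_t(\theta)\,(1+e_t(\theta)/M)$.
\end{enumerate}
\item Draw $t\in[J]$ uniformly and return $f_t(S,x)$.
\end{enumerate}
\end{tcolorbox}

\subsection{Formal Proof of Theorem~\ref{thm:upper}}
To evaluate $f_t$, loop over labels, parameters, rounds $t'<t$, and tuples of $m+1$ pool points, calling $f_{t'}$ recursively. Each $w_t(\theta)M^{(m+2)(t-1)}$ is an integer of polynomial length, and the recursion has depth at most $J$. The space used is therefore polynomial.

Fix $Z$, and let $\B_Z$ be the learner that uses $f_t$ for a uniform $t$. The rule $f_t$ is Bayes optimal for the prior proportional to $w_t$, so its average error under that prior is at most $\eps^*(\D_Z,m)$. Using $\ln(1+a)\ge a-a^2$ for $a\ge0$, we obtain for every $\theta$ that
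\[
\exp\Big(\frac1M\sum_{t\le J}e_t(\theta)-\frac J{M^2}\Big)\le w_{J+1}(\theta)\le\sum_{\theta'}w_{J+1}(\theta')\le2^d\exp\Big(\frac{J\,\eps^*(\D_Z,m)}M\Big).
\]
Hence $\eps_{\B_Z}(\D_Z,m)\le\eps^*(\D_Z,m)+2/M$.

Let $\A$ and $\C$ witness a certifiable rate $\eps$ at $\D$. Draw $Z\sim\D^M$, and choose the training and test points by $m+1$ independent uniform indices into $Z$. Two indices coincide with probability at most $\delta=m(m+1)/(2M)$. Conditioned on distinct indices, the pool, the training points, and the test point are distributed as in Algorithm~1. Therefore
\begin{align*}
\eps_{\A_{\mathsf{MW}}}(\D,|U|,m)
&\le\EE_Z[\eps_\A(\D_Z,m)]+\tfrac2M+\delta\\
&\le\EE_Z\EE_{S\sim\D_Z^m}[\C(S)]+\tfrac2M+\delta
\ \le\ \eps(\D,m)+\tfrac2M+2\delta .
\end{align*}
If $\PSPACE=\BPP$, then $f_t(S,x)$ can be computed in randomized polynomial time with failure probability at most $1/M$. In either case the additive loss is at most $(m(m+1)+3)/M\le\eta$.\hfill\qed

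\section{Label-Efficient Relatively Smart Learning Is PSPACE-Hard}
\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\beta\in(0,1)$ be constants, and let $\O$ be any oracle. Suppose that an efficient learner with access to $\O$ is relatively $(\alpha,\sigma_u,\sigma_\ell)$-smart either
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item for every binary circuit class, with $\sigma_\ell(m,\eta)\le m+O_\eta(m^{1-\beta})$, or
\item for every circuit class, with $\sigma_\ell(m,\eta)=O_\eta(m^{2-\beta})$.
\end{enumerate}
Then $\PSPACE\subseteq\MA^\O$. If the learner uses no oracle, then $\PSPACE=\BPP$. Both conclusions hold even if the learner is given the marginal.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives the completeness statement of the title.

\begin{corollary}
For any constants $\alpha\ge1$ and $\beta\in(0,1)$, an efficient learner as in (a) exists if and only if $\PSPACE=\BPP$. The same holds for (b).
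\end{corollary}

The plan of the proof is as follows. From a quantified Boolean formula $\varphi$ we build a scheme that encodes a long secret into many \emph{views}. If $\varphi$ is true, a sizable random set of views can be made independent of the secret. If $\varphi$ is false, a single random view narrows the secret to a short list with noticeable probability, however the encoding was chosen. In the multiclass instance, a few domain points are labeled by views and the rest by bits of the secret. A binary label cannot hold a view, so in the binary instance we place each view in a \emph{lock}: a region whose labels disclose the view only if it receives unusually many samples. In both instances, learning is easy when $\varphi$ is false and impossible when $\varphi$ is true. Merlin can then prove $\varphi$ by exhibiting a target on which the learner fails.

Throughout this section, $n$ is the length of $\varphi$ and is assumed to be large. The polynomials denoted $\poly(n)$ are absolute; in particular they do not depend on $\beta$.

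\subsection{Secret Sharing from an Interactive Proof}
We use the interactive proof for $\PSPACE$ in the following form. The field $\FF=\FF_{2^b}$ can be constructed in time $\poly(b)$ \cite{Sho90}, and we identify it with $\{0,1\}^b$.

\begin{lemma}[\cite{LFKN92,Sha92,She92}]\label{lem:ip}
There is a polynomial $T=T(n)\ge n$ such that the following holds for every $\varphi$ and $b\ge n$. A \emph{transcript} is a sequence $\tau=(a_1,r_1,\dots,a_T,r_T)$, where $a_t$ is a polynomial over $\FF$ of degree at most $T$ and $r_t\in\FF$. Write $\tau_t=(a_1,r_1,\dots,r_{t-1},a_t)$. There is a $\poly(n,b)$-time test for accepting transcripts such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\varphi$ is true, there are \emph{honest} messages $a_t=a_t(r_1,\dots,r_{t-1})$ for which the transcript is accepted for all $r_1,\dots,r_T$.
\item If $\varphi$ is false, there are sets $\Lucky(\tau_t)\subseteq\FF$ of size at most $T$ such that every accepted transcript has a round $t$ with $r_t\in\Lucky(\tau_t)$.
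\end{enumerate}
\end{lemma}

This is what the usual analysis of Shen's protocol shows, after padding with dummy rounds. Its arithmetization is valid over any field. The message $a_t$ is claimed to equal a polynomial $g_t$ determined by $\varphi$ and $r_1,\dots,r_{t-1}$. If $\varphi$ is false, the first check forces $a_1\ne g_1$. At the last round with $a_t\ne g_t$, the next check forces $a_t(r_t)=g_t(r_t)$. So we take $\Lucky(\tau_t)$ to be the roots of $a_t-g_t$ if this polynomial is nonzero, and the empty set otherwise. It is essential for us that the bound in (ii) does not grow with $b$.

Let $\rho=1/(12T^2)$. Call a random set $I$ \emph{sparse} if $\PP[A\subseteq I]\le\rho^{|A|}$ for every fixed set $A$.

\begin{lemma}\label{lem:views}
Let $q>2nT$ be prime, let $b\ge n$, and let $V=qT$. There is a map, computable in time $\poly(n,q,b)$, that sends each string $w$ of a suitable length to a \emph{secret} $s(w)\in\{0,1\}^b$ and \emph{views} $y_1(w),\dots,y_V(w)\in\{0,1\}^B$, where $b\le B\le b\cdot\poly(n)$. It has the following properties.
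\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\varphi$ is true, there are a distribution on $w$ and a family of \emph{safe} subsets of $[V]$ such that $s$ is uniform and independent of $(y_v)_{v\in I}$ for each safe $I$. Every sparse random subset of $[V]$ is safe with probability at least $1-V2^{-n}$.
\item If $\varphi$ is false, there are lists $\Lambda(v,y)\subseteq\{0,1\}^b$ of size at most $2^{n^2}$ such that, for every $w$, at least $V/(2T)$ indices $v$ are \emph{revealing}, meaning that $s(w)\in\Lambda(v,y_v(w))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=2nT$, and identify $[V]$ with $\mathbb Z_q\times[T]$. For $a\in\mathbb Z_q$ and a slope $j\in[L]$, call $\{(a+jt,t):t\in[T]\}$ a \emph{line}. Each index $v$ lies on exactly one line of each slope, which we denote by $\lambda(v,j)$. Since $q>L$ is prime, two distinct lines share at most one index. We call the pair $(v,j)$ a \emph{slot} of $v$.

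The string $w$ specifies a secret $s\in\FF$, a transcript $\tau^\lambda$ for each line $\lambda$, and for each $v$ a polynomial $p_v$ of degree less than $n$ with $p_v(0)=s$. Fix distinct nonzero elements $e_1,\dots,e_L\in\FF$. If all the transcripts are accepted, then $s(w)=s$ and the view of $v=(a,t)$ is
\[
y_v=\Big(\tau^{\lambda(v,j)}_t,\ \ r^{\lambda(v,j)}_t+p_v(e_j)\Big)_{j\in[L]},
\]
padded to a common length $B$. Otherwise, the secret and all views are zero.

\emph{Proof of (i).} Choose $s$, the nonconstant coefficients of all the $p_v$, and all the coins uniformly and independently, and use honest messages. Given $I$, call a slot $(v,j)$ with $v\in I$ \emph{exposed} if $\lambda(v,j)$ contains another element of $I$. Call $I$ safe if every $v\in I$ has fewer than $n$ exposed slots.

Fix a safe $I$. The transcript used by an unexposed slot appears nowhere else in $(y_v)_{v\in I}$, and its coin $r_t$ is uniform given $\tau_t$. The entry in that slot is therefore independent of $s$, the polynomials, and all other transcripts. The entries in exposed slots are determined by their transcripts and by at most $n-1$ values of each $p_v$ at nonzero points. These values are uniform given $s$ and the transcripts. Thus $(y_v)_{v\in I}$ is independent of $s$.

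If $I$ is unsafe, there are an index $v$ and $n$ lines through it, each containing an element of $I$ other than $v$. These $n$ elements are distinct. For sparse $I$, the probability of this event is at most
\[
V\binom Ln T^n\rho^n\le V(2eT^2\rho)^n\le V2^{-n}.
\]

\emph{Proof of (ii).} Form $\Lambda(v,y)$ as follows. Choose any $n$ slots of $y$. In each, choose any lucky coin for the displayed prefix and subtract it from the second entry. Interpolate a polynomial of degree less than $n$ through the results, and put its value at zero in the list. Also include the zero secret. The list has at most $(LT)^n+1\le2^{n^2}$ elements.

If $w$ contains a rejected transcript, every index is revealing. Otherwise, each of the $qL$ transcripts has a lucky coin. The average index then has at least $qL/V=2n$ slots whose coin is lucky. No index has more than $L$ slots, so a fraction at least $n/L=1/(2T)$ of the indices have at least $n$ such slots. All these indices are revealing.
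\end{proof}

\subsection{Hard Multiclass Instances}
\begin{lemma}\label{lem:multi}
For every $\beta\in(0,1)$, one can compute from $\varphi$ in polynomial time a circuit class, a marginal $\D$, and polynomially bounded integers $m\ge n$ and $\ell\ge m^{2-\beta}$ with the following properties. If $\varphi$ is true, then $\eps^*(\D,\ell)\ge0.4$. If $\varphi$ is false, some certifiable rate has $\eps(\D,m)=o(1)$.
\end{lemma}

\begin{proof}
Let $q$ be a prime between $n^\kappa$ and $2n^\kappa$, for a constant $\kappa$ to be chosen. Apply Lemma~\ref{lem:views} with $b=nV$. The domain is the disjoint union of $[V]$ and $[b]$, of size $N=(n+1)V$. We call $[b]$ the \emph{bulk}. The hypothesis $h_w$ labels $v\in[V]$ with $y_v(w)$, and labels the $i$th bulk point with the $i$th bit of $s(w)$. Let $\D$ be uniform and let $\ell=\lfloor\rho N\rfloor$.

Suppose that $\varphi$ is true, and draw $w$ as in Lemma~\ref{lem:views}(i). A fixed set of $j$ points is contained in the sample with probability at most $(\ell/N)^j$. The sampled subset of $[V]$ is therefore sparse, and so it is safe with probability $1-o(1)$. Given sample locations for which it is safe, each unsampled bit of $s$ is uniform conditioned on the labels. Every learner thus has average error at least $(1-o(1))(b-\ell)/(2N)\ge0.4$.

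Suppose that $\varphi$ is false. Let $m_0=2n^4T$ and $\xi=1/(4T(n+1))$. Consider the following learner, which uses only its first $m_0$ examples. It takes the union of the lists $\Lambda(v,y_v)$ over views appearing in the first half of these. It picks any secret in the union that agrees with the bulk examples in the second half, and predicts with that secret on the bulk.

Fix $w$ and a marginal $\Q$ with $\dtv(\Q,\D)\le\xi$. The revealing indices have mass at least $2\xi$ under $\D$, and hence at least $\xi$ under $\Q$. So the union misses $s(w)$ with probability at most $e^{-\xi m_0/2}$. A secret whose mistakes on the bulk have $\Q$-mass above $1/n$ survives the second half with probability at most $e^{-m_0/(2n)}$. The expected error is therefore at most
\begin{equation}\label{eq:multi}
\Q([V])+\frac1n+e^{-\xi m_0/2}+m_0\,2^{n^2}e^{-m_0/(2n)}=o(1).
\end{equation}
By Lemma~\ref{lem:certify}, error $o(1)$ is certifiable at $m=m_0+\lceil c_0\sqrt N\ln N/\xi^2\rceil$. Since $m\le\sqrt N\cdot\poly(n)$ and $\ell\ge N/\poly(n)$, a large enough $\kappa=\kappa(\beta)$ gives $\ell\ge m^{2-\beta}$.
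\end{proof}

\subsection{Hard Binary Instances}
A multiset $G\subseteq\FF_2^K$ is \emph{$\delta$-biased} if $|\EE_{g\in G}(-1)^{\langle g,z\rangle}|\le\delta$ for every $z\ne0$. One of size $K(1/\delta)^{O(1)}$ can be constructed in time $\poly(K,1/\delta)$, for $\delta\le1/2$ \cite{NN93}. Averaging this condition over $z$ in a $j$-dimensional subspace $W$ gives
\begin{equation}\label{eq:bias}
\PP_{g\in G}[g\perp W]\le2^{-j}+\delta .
\end{equation}

A \emph{lock} is a region of the domain whose points are the elements of a multiset $G_0\subseteq\FF_2^B\times\FF_2^k$. To store a view $y\in\FF_2^B$ with a \emph{pad} $u\in\FF_2^k$, we label each point $g$ with $\langle g,(y,u)\rangle$. Given a sequence of sampled points, call the lock \emph{open} if they span $\FF_2^{B+k}$. Their labels then determine $y$. Call it \emph{shut} if their projections to $\FF_2^k$ are linearly independent. For a uniform pad, their labels are then uniform and independent of $y$.

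\begin{lemma}\label{lem:lock}
In time $\poly(n,B)$ one can construct a lock and an integer $\mu$, with $B\le\mu\le\poly(n,B)$, such that the following holds. If the lock receives $\Poi(\mu)$ uniform points, it is shut with probability at least $1-\rho$ and open with probability at least $\rho/8$.
\end{lemma}

The reason is that the Poisson count fluctuates by about $\sqrt\mu$, which can be made much larger than $B$. The calculation is in Appendix~\ref{app:lock}.

\begin{lemma}\label{lem:binary}
For every $\beta\in(0,1)$, one can compute from $\varphi$ in polynomial time a binary circuit class, a marginal $\D$, and polynomially bounded integers $m\ge n$ and $\ell\ge m+m^{1-\beta}$ with the following properties. If $\varphi$ is true, then $\eps^*(\D,\ell)\ge0.4$. If $\varphi$ is false, some certifiable rate has $\eps(\D,m)=o(1)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:views} with a prime $q\in[n/\rho,2n/\rho]$ and $b=2n^3$, and then apply Lemma~\ref{lem:lock}. We use $R=n^\kappa$ copies of the resulting scheme, for a constant $\kappa$ to be chosen. Set
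\[
m=nRV\mu,\qquad \ell=m+\frac Rn,\qquad c=\Big(1-\frac1n\Big)m,\qquad K=c+\frac{Rb}2,\qquad \xi=\frac R{nm}.
\]
Note that $m/R$ and $1/\xi$ are $\poly(n)$, and that $Rb\le K\le2m$.

The domain has a lock for each of the $V$ views of each copy. It also has a \emph{bulk}, whose points form a $\xi$-biased multiset in $\FF_2^K$. The marginal $\D$ gives each lock mass $\mu/m$ and the bulk mass $1-1/n$, and it is uniform within each region. A parameter consists of strings $w_1,\dots,w_R$, a pad for each lock, and a string $u_0\in\FF_2^{K-Rb}$. Lock $(i,v)$ stores $y_v(w_i)$. A bulk point $g$ has label $\langle g,z\rangle$, where
\[
z=\big(s(w_1),\dots,s(w_R),u_0\big)\in\FF_2^K .
\]
The domain has size $N\le R\cdot\poly(n)$. We can therefore choose $\kappa=\kappa(\beta)$ so that
\[
\sqrt m\le R/n,\qquad m^{1-\beta}\le R/n,\qquad m\ge c_0\sqrt N\ln N/\xi^2 .
\]
We compare each sample with an \emph{ideal} sample of $\Poi(m)$ draws from $\D$. In the ideal sample, the locks independently receive $\Poi(\mu)$ uniform points each. Recall that $\EE|\Poi(m)-m|\le\sqrt m$.

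\medskip\noindent\emph{Suppose that $\varphi$ is true.} Draw each $w_i$ as in Lemma~\ref{lem:views}(i), and draw the pads and $u_0$ uniformly, all independently. Call copy $i$ \emph{safe} if the indices of its locks that are not shut form a safe set. This depends only on the sample locations. In the ideal sample these indices form a sparse set by Lemma~\ref{lem:lock}, so each copy is safe with probability $1-o(1)$.

A sample of size $\ell$ can be coupled with the ideal sample so that they differ in at most $R/n+\sqrt m=o(R)$ points in expectation. Each such point affects at most one copy. By Markov's inequality, with probability $1-o(1)$ at least $0.9R$ copies are safe. By Chebyshev's inequality, with probability $1-o(1)$ the bulk receives at most $c+R$ points. Fix sample locations for which both events hold.

The secret of a safe copy is independent of the labels in its locks. Condition on all lock labels and on the secrets of the unsafe copies. Then $z$ is uniform on an affine subspace of dimension at least $K-0.1Rb$. Conditioning further on the bulk labels leaves it uniform on a coset of a subspace $W$ with
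\[
\dim W\ge K-0.1Rb-(c+R)=0.4Rb-R\ge n .
\]
By \eqref{eq:bias}, the test point is a bulk point not orthogonal to $W$ with probability $1-o(1)$. Its label is then a uniform bit. Hence $\eps^*(\D,\ell)\ge1/2-o(1)$.

\medskip\noindent\emph{Suppose that $\varphi$ is false.} Consider the following learner. It reads the views in all open locks, and lets $\Lambda_i$ be the union of their lists within copy $i$. A \emph{candidate} is a vector $(s_1,\dots,s_R,u_0')\in\FF_2^K$ with $s_i\in\Lambda_i$ for at least $0.9R$ indices $i$. The learner predicts on the bulk with any candidate that agrees with the bulk examples. Since $|\Lambda_i|\le V2^{n^2}\le2^{n^2+n}$, the number of candidates is at most
\[
2^R\cdot2^{(n^2+n)R}\cdot2^{K-0.9Rb}\le2^{K-0.8Rb}=2^{c-0.3Rb}.
\]

Fix a target and a marginal $\Q$ with $\dtv(\Q,\D)\le\xi$. Each copy has at least $q/2\ge n/(2\rho)$ revealing indices. In the ideal sample, the probability that none of their locks is open is at most $e^{-n/16}$. A sample of size $m$ from $\Q$ can be coupled with the ideal sample so that they differ in at most $2\xi m+\sqrt m=o(R)$ points in expectation. By Markov's inequality, the true vector $z$ is a candidate with probability $1-o(1)$. By Chebyshev's inequality, the number $c'$ of bulk examples is at least $c-R$ with probability $1-o(1)$.

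Condition on the examples outside the bulk, which determine $c'$ and the candidates. The bulk examples are then i.i.d.\ from a distribution within $4\xi$ of uniform in total variation. A candidate other than $z$ agrees with each of them with probability at most $(1+\xi)/2+4\xi$. When $c'\ge c-R$, the probability that some wrong candidate survives is thus at most
\[
2^{c-0.3Rb}\cdot2^{-c'}(1+9\xi)^m\le2^{R-0.3Rb}\,e^{9R/n}=o(1).
\]
So the learner recovers $z$ with probability $1-o(1)$. It then errs only on the locks, whose $\Q$-mass is at most $1/n+\xi$. These bounds are uniform over the target and $\Q$, and Lemma~\ref{lem:certify} completes the proof.
\end{proof}

\subsection{Formal Proof of Theorem~\ref{thm:main}}
Let $\A$ be the learner. Given $\varphi$, apply Lemma~\ref{lem:binary} in case (a), or Lemma~\ref{lem:multi} in case (b), with parameter $\beta/2$. For large $n$ we have $\sigma_\ell(m,0.1)\le\ell$. Let $u$ be the value at $m$ of a fixed polynomial that bounds $\sigma_u(\cdot,0.1)$.

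Consider the following Merlin--Arthur protocol. For every pair $u'\le u$ and $\ell'\le\ell$, Merlin sends a parameter $\theta_{u',\ell'}$. Arthur estimates the expected error of $\A$ on that target, under $\D$, with $u'$ unlabeled and $\ell'$ labeled examples. He can generate the examples himself, and polynomially many trials make all the estimates accurate to $0.05$ with probability $0.99$. He accepts if every estimate is at least $0.3$.

If $\varphi$ is true, then $\eps_\A(\D,u',\ell')\ge\eps^*(\D,\ell)\ge0.4$ for every pair, so Merlin has suitable targets. If $\varphi$ is false, then at the pair $(\sigma_u(m,0.1),\sigma_\ell(m,0.1))$ every target has error at most $\alpha\cdot o(1)+0.1\le0.2$, and Arthur rejects with probability $0.99$. Deciding quantified Boolean formulas is $\PSPACE$-complete, so $\PSPACE\subseteq\MA^\O$.

To remove Merlin when there is no oracle, we use the following lemma, proved in Appendix~\ref{app:np}.

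\begin{lemma}\label{lem:np}
If an efficient learner, possibly given the marginal, is relatively $(\alpha,\sigma_u,\sigma_\ell)$-smart for every binary circuit class, for any $\alpha$ and $\sigma_\ell$, then $\NP=\RP$.
\end{lemma}

The inclusion $\NP\subseteq\BPP$ implies $\PH=\BPP$ \cite{Zac88}. We conclude that $\PSPACE\subseteq\MA\subseteq\PH=\BPP$.\hfill\qed

\medskip
Lemma~\ref{lem:np} also settles the quadratic regime for binary classes. If $\NP=\RP$, a consistent parameter can be found efficiently with exponentially small failure probability. By \cite[Theorem 3.1]{DP26b}, this gives an efficient relatively smart learner with $O(m^2/\eta)$ labels. Such a learner therefore exists if and only if $\NP=\RP$.

\section{Distribution-Fixed Sample Complexity Is Hard to Approximate}
Let $m^*(\eps)=\min\{m:\eps^*(\D,m)\le\eps\}$. This section involves neither certifiers nor efficient learners.

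\begin{theorem}\label{thm:dimension}
Fix $\alpha\ge1$ and $\beta\in(0,1)$. Given a binary circuit class with the uniform marginal, and numbers $m$ and $\eps$ written in binary, it is $\PSPACE$-hard to distinguish
\[
m^*(\eps/\alpha)\le m\qquad\text{from}\qquad m^*(\eps)>m\log_2^{1-\beta}(1/\eps).
\]
\end{theorem}

We replace each multiclass hypothesis by the indicator of its graph. Positive examples are then rare, but each carries a whole multiclass label. Negative examples are plentiful, but carry too little information to matter.

\subsection{Formal Proof of Theorem~\ref{thm:dimension}}
Take the class from the proof of Lemma~\ref{lem:multi}, with its $N$, $b$, $B$, $\ell$ and $m_0$. Regard all its labels as elements of $\{0,1\}^B$. On the domain $[N]\times\{0,1\}^B$, let $h'_w(x,y)=1$ if and only if $h_w(x)=y$. Set $\eps=2^{-B}/4$ and $m=2m_02^B$. Each example is positive with probability $2^{-B}$, and the positive examples are i.i.d.\ examples for $h_w$.

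Suppose that $\varphi$ is false. With probability $1-o(1)$, a sample of size $m$ contains at least $m_0$ positive examples. Run the learner of \eqref{eq:multi} on them, and output the graph of its predictor. If there are too few, output the graph of an arbitrary function. The graph of a predictor with error $\gamma$ has error $2\gamma\cdot2^{-B}$. The expected error is therefore $o(2^{-B})\le\eps/\alpha$.

Suppose that $\varphi$ is true, and draw $w$ as in Lemma~\ref{lem:views}(i). Let $S$ be a sample of size $\ell2^B$, and let $S^+$ record its positive examples and their positions. The positions and first coordinates of these examples are independent of $w$. Their expected number is $\ell$, and the first coordinates contain any fixed $j$ points with probability at most $(\ell/N)^j$. The observed indices in $[V]$ thus form a safe set with probability $1-o(1)$, and each positive bulk example reveals one bit of $s$. Hence, with entropy measured in bits,
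\[
H(s\mid S^+)\ge(1-o(1))b-\ell .
\]
Given $w$ and $S^+$, the negative examples are i.i.d.\ uniform on a set of density $1-2^{-B}$. Each has relative entropy $-\log_2(1-2^{-B})\le2\cdot2^{-B}$ with respect to the uniform distribution. It follows that $I(w;S\mid S^+)\le2\ell$. As $\ell=o(b)$, we get $H(s\mid S)\ge(1-o(1))b$.

A learner's prediction at the point $(i,1)$, for $i$ in the bulk, is a guess of the bit $s_i$. Let $p$ be the average error probability of these $b$ guesses. Fano's inequality and the concavity of the binary entropy $H_2$ give $H(s\mid S)\le bH_2(p)$. So $p\ge1/2-o(1)$, and the learner's error is at least $pb/(N2^B)>\eps$. Thus $m^*(\eps)>\ell2^B$.

Finally, $\ell2^B/m\ge N/\poly(n)$, while $\log_2(1/\eps)=B+2\le N\cdot\poly(n)$. Taking $\kappa$ large enough gives the stated gap.\hfill\qed

\section{An Impossibility Result for Arbitrary Regularizers}
We now return to the black-box setting of \cite{DP26b}, with a much stronger oracle. The learner's computation is unrestricted, but it can access the class only through the oracle.

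\begin{definition}[Optimization oracle]
An \emph{optimization oracle} for $\H\subseteq\{0,1\}^N$ receives an integer $t\ge1$ and any function $\Phi:(\{0,1\}^N)^t\to\mathbb R$. It returns the lexicographically first minimizer of $\Phi$ over $\H^t$, at a \emph{cost} of $t$.
\end{definition}

The objective may depend on the data, the marginal, the test point, and earlier answers. The oracle can perform regularized ERM and joint training of an ensemble. It can also sample from Gibbs distributions over $\H$, if the learner perturbs $\Phi$ by independent Gumbel variables.

\begin{theorem}\label{thm:oracle}
Let $\alpha,\beta>0$, let $\sigma_u$ be arbitrary, and let $\sigma_\ell(m,\eta)=O_\eta(m^{2-\beta})$. No learner whose total oracle cost is at most $2^{\sqrt N}$ on domains of size $N$ is relatively $(\alpha,\sigma_u,\sigma_\ell)$-smart for every binary class, even if it is given the marginal.
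\end{theorem}

The hard instances have $m=N^{1/2+o(1)}$, so the cost bound is $2^{m^{1-o(1)}}$. The target is an isolated hypothesis hidden among many small Hamming balls, each containing a hypothesis that fits the labels. If we shrink a few random balls to those hypotheses, the oracle's answers are unlikely to change. After this shrinking, however, nothing distinguishes the target from them.

\subsection{Formal Proof of Theorem~\ref{thm:oracle}}
Let $r=\lfloor N/\ln N\rfloor$ and $K=\lceil N2^{\sqrt N}\rceil$, and let $\D$ be uniform on $[N]$. Draw $f_0,g_1,\dots,g_K\in\{0,1\}^N$ uniformly and independently. The class $\H$ consists of $f_0$ and the Hamming balls of radius $r$ around $g_1,\dots,g_K$.

Let $\xi=1/\ln N$ and $m=\lceil c_0\sqrt N\ln^3N\rceil$. Under any marginal within $\xi$ of $\D$, each hypothesis is within distance $2\xi$ of one of $f_0,g_1,\dots,g_K$. By Hoeffding's inequality, minimizing empirical error over these $K+1$ functions has expected error at most $2\xi+O(\sqrt{(\ln K)/m})=o(1)$. By Lemma~\ref{lem:certify}, error $o(1)$ is certifiable at $(\D,m)$ for every outcome of $\H$. Moreover, $\sigma_\ell(m,0.1)\le r$ for large $N$. It suffices to show that, with at most $r$ labels, the learner's average error on the target $f_0$ is at least $1/2-o(1)$.

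Fix the learner's coins, the unlabeled data, the set $I$ of labeled points, their labels, and a test point $x\notin I$. For $i\in[K]$, let $f_i$ agree with the labels on $I$ and with $g_i$ elsewhere. Since $|I|\le r$, it lies in the $i$th ball. Choose an independent uniform set $J\subseteq[K]$ of size $j=\lfloor\sqrt N\rfloor$. Let $\H'\subseteq\H$ consist of $f_0$, the hypotheses $f_i$ for $i\in J$, and the balls with indices outside $J$.

Run the learner on $\H$, and assign each returned hypothesis other than $f_0$ to the first ball containing it. This run is independent of $J$. The probability that an assigned ball has its index in $J$ is therefore at most $2^{\sqrt N}j/K=o(1)$. Otherwise, every returned hypothesis lies in $\H'$, and by induction on the queries the run on $\H'$ is identical.

Now condition on $J$ and on the $g_i$ with $i\notin J$. The strings $f_i$ for $i\in J\cup\{0\}$ are i.i.d., and $\H'$ is a symmetric function of them. So the prediction made on $\H'$ is equally likely to differ from each of the $j+1$ uniform bits $f_i(x)$. Its error probability is then at least the expected fraction of these bits in the minority, which is at least $\frac12-\frac1{2\sqrt{j+1}}$. Since $x\notin I$ with probability $1-o(1)$, the average error is at least $1/2-o(1)$. Some fixed class attains this bound.\hfill\qed

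\section{AI Disclosure}
This paper, including its statements and proofs, was produced by an AI model. It has not been refereed or formally verified.

\appendix
\section{Missing Proof from Section 2}
\subsection{Proof of Lemma~\ref{lem:certify}}\label{app:certify}
Identity to a known distribution on $N$ points can be tested with $O(\sqrt N/\xi^2)$ samples and constant error probability \cite{VV17}. By majority vote, $m$ samples give a tester that accepts $\D$, and rejects every $\Q$ with $\dtv(\Q,\D)>\xi$, each with probability at least $1-1/N$. Define $\C(S)=\gamma+(1-\gamma)\,\PP[\text{the tester rejects }S]$ when $|S|=m$, and $\C(S)=1$ otherwise.

Modify $\A$ so that it repeats the label of any test point that appears in its sample. This does not increase its error. The modified learner is correct whenever the test point equals the first training point. Its error under any $\Q$ is thus at most $1-\sum_x\Q(x)^2\le1-1/N$.

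If $\dtv(\Q,\D)\le\xi$, then $\EE[\C(S)]\ge\gamma$. Otherwise, $\EE[\C(S)]\ge1-1/N$. So $\C$ is sound for the modified learner, and its expectation under $\D^m$ is at most $\gamma+1/N$. Take this expectation as the rate at $(\D,m)$, and take the rate to be $1$ elsewhere.\hfill\qed

\section{Missing Proofs from Section 4}
\subsection{Proof of Lemma~\ref{lem:lock}}\label{app:lock}
Let $\mu=(4(B+2n)/\rho)^2$, which is an integer, and let $X\sim\Poi(\mu)$. Every value of $X$ has probability at most $1/\sqrt\mu\le\rho/12$. By approximating the tail probabilities to within $\rho/24$, we can find in polynomial time an integer $k$ with
\[
\rho/2\le\PP[X>k-n]\le3\rho/4 .
\]
Markov's inequality gives $k\le n+2\mu/\rho$. We also have
\[
\PP[X\ge k+B+n]\ge\frac\rho2-\frac{B+2n}{\sqrt\mu}=\frac\rho4 .
\]
Let $G_0\subseteq\FF_2^{B+k}$ be $\delta$-biased, where $\delta=\rho/(8(k+B+n))$.

The projection of $G_0$ to $\FF_2^k$ is also $\delta$-biased. By \eqref{eq:bias}, a random projected point lies in the span of $i$ given vectors with probability at most $2^{i-k}+\delta$. Hence $k-n$ or fewer projected points are linearly dependent with probability at most $2^{-n}+k\delta$. The lock fails to be shut with probability at most $3\rho/4+2^{-n}+\rho/8\le\rho$.

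A union bound over nonzero vectors shows that $k+B+n$ random points fail to span $\FF_2^{B+k}$ with probability at most
\[
2^{B+k}\Big(\frac{1+\delta}2\Big)^{k+B+n}\le e\,2^{-n}.
\]
The lock is therefore open with probability at least $(\rho/4)(1-e\,2^{-n})\ge\rho/8$.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:np}}\label{app:np}
By \cite{VV86}, it suffices to find, with constant probability, the satisfying assignment of a formula $\psi$ that has exactly one. Let $E$ be a binary code of polynomial length that can be encoded efficiently, and decoded efficiently from a constant fraction $\gamma>0$ of errors \cite{Spi96}. Define $h_\theta=E(\theta)$ if $\theta$ satisfies $\psi$, and $h_\theta=0$ otherwise.

This class has at most two hypotheses. If they disagree on mass $p$, a proper consistent learner has expected error at most $p(1-p)^m\le1/m$. The rate $1/m$ is therefore certifiable, by a certifier that looks only at the sample size.

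Choose constants $m$ and $\eta$ with $\alpha/m+\eta\le\gamma/2$. Then $u=\sigma_u(m,\eta)$ and $\ell=\sigma_\ell(m,\eta)$ are constants. Draw $u+\ell$ uniform points. For each of the $2^\ell$ labelings of the last $\ell$ points, run the learner on every point of the domain, decode the resulting word, and check whether the outcome satisfies $\psi$. For the labeling given by the satisfying assignment, the expected fraction of errors is at most $\gamma/2$. By Markov's inequality, we find the assignment with probability at least $1/2$.\hfill\qed

\end{document}
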